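\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\sw}{\texttt{SW-UCB}}
\newcommand{\bob}{\texttt{BOB}}
\newcommand{\wid}[1]{\|#1\|_{V_{t-1}^{-1}}}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Learning under Non-Stationarity: A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the dynamic regret guarantees of Cheung, Simchi-Levi and Zhu for drifting linear bandits. For dimension $d$, variation budget $B_T$ and horizon $T$, these are $\Ot(d^{2/3}B_T^{1/3}T^{2/3})$ for the tuned Sliding Window UCB (\sw) algorithm and $\Ot(d^{2/3}(B_T+1)^{1/4}T^{3/4})$ for the Bandit-over-Bandit (\bob) algorithm. We keep their algorithms, their parameters and their hypotheses, including the orthogonality of action directions. Earlier proofs rest on a self-normalized inequality for vector martingales and on the elliptical potential lemma. We replace both by one device: round each diagonal entry of the design matrix down to a dyadic grid. The analysis of \sw\ then needs only Markov's inequality, a count, and the Cauchy--Schwarz inequality.
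\end{abstract}

\section{Introduction}

In a drifting linear bandit, the vector that determines the mean rewards moves over time, and its total movement is at most a budget $B_T$. The learner is compared with an oracle that picks the best action of every round. Cheung, Simchi-Levi and Zhu \cite{CSZ19} showed that an optimistic algorithm which remembers only the last $w$ rounds has regret $\Ot(wB_T+dT/\sqrt w)$ (their Theorem~3). They deduced a guarantee for unknown $B_T$ by letting an adversarial bandit algorithm choose $w$ (their Theorem~4). Both results assume that the actions lie along $d$ orthogonal directions.

This model is richer than the $d$-armed bandit, because the available actions change from round to round and have arbitrary signs and lengths. In particular, the number of times a direction has been played does not measure how well it is known. The existing proofs therefore use the general theory of linear bandits \cite{AYPS11}. We show that this theory can be dispensed with. The paper makes three contributions.
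\begin{itemize}
\item We prove the \sw\ bound from first principles in about one page (Lemma~\ref{lem:dev} and Theorem~\ref{thm:sw}). Up to a factor of two, the information gathered about a direction takes only logarithmically many values, which we call \emph{levels}. Within one level, the noise obeys an ordinary Chernoff bound, and the confidence widths are summed in one line.
\item We derive the \bob\ bound from it (Theorem~\ref{thm:bob}). The only further tool is the standard EXP3 estimate, whose short proof is included.
\item Separately, we show that the tuned \sw\ algorithm can suffer nearly linear regret without orthogonality (Theorem~\ref{thm:lower}). So no proof of its bound can omit that hypothesis.
\end{itemize}
The table shows what is removed from the argument. The two results imported from \cite{AYPS11} have substantial proofs of their own, and we do not need them even in dimension one.

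\begin{center}\small
\begin{tabular}{p{1.2cm}|p{8.2cm}|p{5.1cm}}
Step & Proof in \cite{CSZ19} & Proof here\\ \hline
Noise & Self-normalized vector martingale inequality, proved by the method of mixtures & Markov's inequality applied to \eqref{eq:mgf} at each level\\ \hline
Drift & Summation by parts, then operator norms of matrix products & The scalar identity \eqref{eq:err}\\ \hline
Widths & Auxiliary restarted design matrices, a Sherman--Morrison comparison, and the elliptical potential lemma, proved through determinants & The count \eqref{eq:cell}
\end{tabular}
\end{center}

\paragraph{Related Works.}
Bandits with a variation budget go back to Besbes et al.\ \cite{BGZ14}. Touati and Vincent \cite{TV20} and Zhao et al.\ \cite{ZZJZ21} found a gap in the first analysis of \sw\ for general decision sets. The revised version of \cite{CSZ19}, which is the one we follow, adopts the orthogonality assumption of Faury et al.\ \cite{FRAC21}. So does the journal version \cite{CSZ22}, which also sharpens the \bob\ bound to $\Ot(B_T^{1/3}T^{2/3}+T^{3/4})$ for fixed $d$.

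Several papers simplify parts of this theory. Russac et al.\ \cite[Proposition 9]{RVC19} shorten the bound on the sum of widths, still by a potential argument. Zhao et al.\ \cite{ZZJZ21} and Wang et al.\ \cite{WZZ23} give streamlined analyses of restarted and weighted algorithms. These use self-normalized concentration and give the rate $B_T^{1/4}T^{3/4}$ on general decision sets. Wei and Luo \cite{WL21}, for fixed decision sets, and Hu et al.\ \cite{HYZZ26}, for changing ones, reach $B_T^{1/3}T^{2/3}$ without orthogonality by means of different and more elaborate algorithms.

The closest work in method is that of Garivier and Moulines \cite{GM11} on finitely many arms with abrupt changes. They control the noise by peeling over a geometric grid, and they count the pulls of an under-sampled arm within a stretch of $w$ rounds. Both ideas are borrowed here. Our addition is to let one grid serve both purposes and to count squared lengths level by level, which is what handles actions of arbitrary length. The split of the error into drift and noise, the optimism step, and the comparison of \bob\ with a fixed window are as in \cite{CSZ19}.

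\section{Problem Formulation}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_A=\sqrt{x^\top Ax}$. As in \cite{CSZ19}, $\Ot(\cdot)$ hides logarithmic factors and the constants $L,S,R,\lambda>0$ introduced below.

\subsection{Learning Model}
Decision sets $D_1,\dots,D_T\subseteq\mathbb R^d$ and unknown vectors $\theta_1,\dots,\theta_T$ are fixed in advance. In round $t$ the learner sees $D_t$, plays $X_t\in D_t$, and observes $Y_t=\langle X_t,\theta_t\rangle+\eta_t$. The noises are independent and satisfy $\Ex e^{\mu\eta_t}\le e^{\mu^2R^2/2}$ for all real $\mu$. For all $t$ and all $x\in D_t$,
\[
\|x\|\le L,\qquad \|\theta_t\|\le S,\qquad |\langle x,\theta_t\rangle|\le1,\qquad\text{and}\qquad \sum_{s=1}^{T-1}\|\theta_{s+1}-\theta_s\|\le B_T .
\]
Maxima over $D_t$ are assumed to be attained, and ties are broken by a fixed rule. Let $x_t^*$ maximize $\langle x,\theta_t\rangle$ over $D_t$. The regret of round $t$ is $r_t=\langle x_t^*-X_t,\theta_t\rangle\in[0,2]$, and the dynamic regret of a policy is $\Reg_T=\Ex\sum_{t=1}^T r_t$. Our upper bounds are uniform over instances.

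In \cite{CSZ19}, $B_T=\Theta(T^\rho)$ with $\rho\in(0,1)$. Accordingly, when stating asymptotic rates we take $T\ge4$ and $1\le B_T\le T$. The last hypothesis is Assumption~1 of that paper.

\begin{assumption}[\cite{CSZ19,FRAC21}]\label{ass:orth}
There is an orthonormal basis of $\mathbb R^d$ such that every action in every $D_t$ is a real multiple of a basis vector.
\end{assumption}

\section{Lower Bound without Orthogonality}

We first record that Assumption~\ref{ass:orth} cannot be dropped for the \sw\ algorithm, which is recalled in Section~\ref{sec:swdetails}. This fact is not used later.

\begin{theorem}\label{thm:lower}
Let $d=L=S=2$, $R=\lambda=1$, and $B_T=T^\rho$ with $\rho\in(0,1)$. There are instances satisfying all hypotheses except Assumption~\ref{ass:orth} on which \sw\ with the tuned window $w=\Theta((T/B_T)^{2/3})$ has regret $\Omega(T/\sqrt{\ln T})$.
\end{theorem}
\begin{proof}[Sketch Proof]
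We adapt an example of Lattimore et al.\ \cite[Appendix E]{LSW20} for misspecified bandits. Two nearly parallel actions turn a small drift in the first coordinate into a large error in the second. Appendix~\ref{app:lower} gives the full proof.
\end{proof}

\section{Sliding Window Estimator, One Level at a Time}

From now on Assumption~\ref{ass:orth} holds, and we take coordinates in its basis, so every action has at most one nonzero coordinate. This is a step of the analysis only. The algorithms do not need to know the basis.

Fix a window length $w$ and a regularizer $\lambda$, and let $W_t=\{s\ge1: t-w\le s<t\}$. The estimator of \cite{CSZ19} is
\begin{equation}\label{eq:est}
\hat\theta_t=V_{t-1}^{-1}\sum_{s\in W_t}X_sY_s,\qquad V_{t-1}=\lambda I+\sum_{s\in W_t}X_sX_s^\top .
\end{equation}
Define
\[
v_{t,i}=\lambda+\sum_{s\in W_t}X_{s,i}^2,\qquad
M_{t,i}=\sum_{s\in W_t}X_{s,i}\eta_s,\qquad
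b_t=\sum_{s\in W_t}\|\theta_{s+1}-\theta_s\| .
\]
The matrix $V_{t-1}$ is diagonal with entries $v_{t,i}\in[\lambda,\kappa\lambda]$, where $\kappa=1+wL^2/\lambda$. The \emph{level} of $v_{t,i}$ is the number $a\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $a\le v_{t,i}<2a$. There are at most $m=1+\lfloor\log_2\kappa\rfloor$ possible levels.

\begin{lemma}\label{lem:dev}
Let $\ell>0$ and $\beta=R\sqrt\ell+\sqrt\lambda S$. For each $t$, with probability at least $1-2dm\,e^{-\ell/4}$,
\begin{equation}\label{eq:dev}
|\langle x,\hat\theta_t-\theta_t\rangle|\le Lb_t+\beta\wid{x}\qquad\text{for all }x\in D_t .
\end{equation}
\end{lemma}
\begin{proof}
Each $X_s$ is chosen before $\eta_s$ is drawn. Conditioning on the past, one round at a time, gives for every fixed real $\mu$
\begin{equation}\label{eq:mgf}
\Ex\exp\left(\mu M_{t,i}-\tfrac12\mu^2R^2v_{t,i}\right)\le1 .
\end{equation}
Fix a level $a$ and take $\mu=\pm\sqrt\ell/(2R\sqrt a)$. If $v_{t,i}$ has level $a$ and $\pm M_{t,i}>R\sqrt{\ell v_{t,i}}$, then the exponent in \eqref{eq:mgf} exceeds $\ell/2-\ell/4$. By Markov's inequality this has probability at most $e^{-\ell/4}$. There are $2dm$ choices of sign, coordinate and level. So, with the stated probability, $|M_{t,i}|\le R\sqrt{\ell v_{t,i}}$ for all $i$.

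Since $X_{s,i}Y_s=X_{s,i}^2\theta_{s,i}+X_{s,i}\eta_s$, we have
\begin{equation}\label{eq:err}
v_{t,i}(\hat\theta_{t,i}-\theta_{t,i})=\sum_{s\in W_t}X_{s,i}^2(\theta_{s,i}-\theta_{t,i})+M_{t,i}-\lambda\theta_{t,i}.
\end{equation}
On the event above, the three terms on the right are at most $v_{t,i}b_t$, $R\sqrt{\ell v_{t,i}}$ and $S\sqrt{\lambda v_{t,i}}$ in absolute value. Hence $|\hat\theta_{t,i}-\theta_{t,i}|\le b_t+\beta/\sqrt{v_{t,i}}$. For an action $x$ on axis $i$, multiply by $|x_i|\le L$ and note that $\wid{x}=|x_i|/\sqrt{v_{t,i}}$.
\end{proof}

\section{The \sw\ Algorithm: Summing the Widths by Counting}

\subsection{Proof Intuition}
Apart from drift, an optimistic learner pays for the width $|X_{t,i}|/\sqrt{v_{t,i}}$ of the action it plays. Take $w$ consecutive rounds, and keep those that play axis $i$ at level $a$. The last of them still has all the others in its window, so the squared lengths of the others add up to less than $2a$. Each of their denominators $v_{t,i}$ is at least $a$. The level cancels, and their squared widths add up to at most $2$.

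\subsection{Design Details}\label{sec:swdetails}
In round $t$, the \sw\ algorithm of \cite{CSZ19} computes \eqref{eq:est} and plays
\[
X_t\in\argmax_{x\in D_t}\left\{\langle x,\hat\theta_t\rangle+\beta\wid{x}\right\},\qquad \beta=R\sqrt\ell+\sqrt\lambda S .
\]
The choice made there, with confidence parameter $\delta=1/T$, is $\ell=d\ln(\kappa T)$. We use this value unless we say otherwise.

\subsection{Regret Analysis}
The following statement contains Theorem~3 of \cite{CSZ19}.

\begin{theorem}\label{thm:sw}
For all integers $T,w\ge1$, all $B_T\ge0$ and all $\ell>0$,
\begin{equation}\label{eq:main}
\Reg_T(\sw)\le 2LwB_T+(3\beta+2)\sqrt{dmT\lceil T/w\rceil}+4dmT\,e^{-\ell/4}.
\end{equation}
For $\ell=d\ln(\kappa T)$, the regret is $\Ot(wB_T+dT/\sqrt w)$. In particular, it is $\Ot(d^{2/3}B_T^{1/3}T^{2/3})$ for $w=\Theta((dT/B_T)^{2/3})$, and $\Ot(d^{2/3}(B_T+1)T^{2/3})$ for $w=\Theta((dT)^{2/3})$.
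\end{theorem}
\begin{proof}
The rounds in which \eqref{eq:dev} fails cost at most $4dmTe^{-\ell/4}$ in expectation, by Lemma~\ref{lem:dev}. In any other round, apply \eqref{eq:dev} to $x_t^*$, then the selection rule, then \eqref{eq:dev} to $X_t$:
\begin{equation}\label{eq:opt}
r_t\le\langle X_t,\hat\theta_t-\theta_t\rangle+\beta\wid{X_t}+Lb_t\le 2Lb_t+2\beta\wid{X_t}.
\end{equation}
Each round lies in at most $w$ windows, so $\sum_t b_t\le wB_T$.

Label round $t$ by three things: the number $\lceil t/w\rceil$, the axis $i$ of $X_t$ (axis $1$ if $X_t=0$), and the level $a$ of $v_{t,i}$. The rounds with a given label form a \emph{cell}. The number $N$ of nonempty cells is at most $dm\lceil T/w\rceil$, and also at most $T$. If $\tau$ is the last round of a cell $C$, then $C\setminus\{\tau\}\subseteq W_\tau$, and therefore
\begin{equation}\label{eq:cell}
\sum_{t\in C\setminus\{\tau\}}\wid{X_t}^2=\sum_{t\in C\setminus\{\tau\}}\frac{X_{t,i}^2}{v_{t,i}}\le\frac{v_{\tau,i}}{a}<2 .
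\end{equation}
The last rounds of the cells cost at most $2N\le2\sqrt{NT}$ in total. By \eqref{eq:cell} and Cauchy--Schwarz, the terms $2\beta\wid{X_t}$ of all other rounds add up to at most $2\beta\sqrt{2NT}\le3\beta\sqrt{NT}$. This proves \eqref{eq:main}.

Now let $\ell=d\ln(\kappa T)$. If $w>T$, the trivial bound $2T\le2wB_T$ suffices. If $w\le T$, then $\lceil T/w\rceil\le2T/w$ and
\begin{equation}\label{eq:sizes}
m=O(\ln T),\qquad\beta=O(\sqrt{d\ln T}),\qquad e^{-\ell/4}\le(\kappa T)^{-1/4}\le(w^2L^2/\lambda)^{-1/4}=O(1/\sqrt w).
\end{equation}
So \eqref{eq:main} is $O(wB_T+dT\ln T/\sqrt w)$. Substituting the two values of $w$ gives the two rates.
\end{proof}

The last estimate in \eqref{eq:sizes} explains why so crude a tail bound suffices. The target regret allows a fraction $\Ot(d/\sqrt w)$ of the rounds to be lost outright.

Inequality \eqref{eq:main} also shows that the radius of \cite{CSZ19} is larger than necessary. With $\ell=2\ln(2dw)$, the regret is $\Ot(wB_T+T\sqrt{d/w})$. For $w=\lceil d^{1/3}(T/B_T)^{2/3}\rceil$ this is $\Ot(d^{1/3}B_T^{1/3}T^{2/3})$, the rate known for $d$ arms \cite{BGZ14}. There is no conflict with the $\Omega(d^{2/3}B_T^{1/3}T^{2/3})$ lower bound of \cite{CSZ19}. That separate result, which we do not revisit, takes the unit ball as the decision set.

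\section{The \bob\ Algorithm: Unknown Variation Budget}

\subsection{Proof Intuition}
The \bob\ algorithm restarts \sw\ in every block. Once the noise is fixed, the reward that a window length would earn in a block does not depend on the lengths chosen earlier. The upper layer therefore faces a fixed table of rewards, and does almost as well as the best single window.

\subsection{Design Details}
We recall the algorithm of \cite{CSZ19}. Its parameters are
\begin{gather*}
H=\lfloor d^{2/3}T^{1/2}\rfloor,\qquad n=\lceil T/H\rceil,\qquad\Delta=\lceil\ln H\rceil,\qquad K=\Delta+1,\qquad w_j=\lfloor H^{j/\Delta}\rfloor\quad(0\le j\le\Delta),\\
Q=H+2R\sqrt{H\ln(T/\sqrt H)},\qquad\gamma=\min\left\{1,\sqrt{\frac{K\ln K}{(e-1)n}}\right\}.
\end{gather*}
Time is cut into $n$ blocks of $H$ rounds, the last possibly shorter. In block $k$, the algorithm draws an index $j_k$ and runs a fresh copy of \sw\ with $w=w_{j_k}$ and $\ell=d\ln(\kappa T)$. The indices are drawn by EXP3 \cite{ABFS02}. Starting from weights $s_{1,j}=1$, it picks $j_k=j$ with probability
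\[
p_{k,j}=(1-\gamma)\frac{s_{k,j}}{\sum_u s_{k,u}}+\frac\gamma K .
\]
It then receives the gain $g=\frac12+\frac1{2Q}\sum_{t\in\text{block }k}Y_t$ and multiplies the weight of $j_k$ by $\exp(\gamma g/(Kp_{k,j_k}))$. The other weights are unchanged.

\subsection{Regret Analysis}

\begin{lemma}[\cite{ABFS02}]\label{lem:exp3}
If EXP3 is run on a fixed table of gains $g_{k,j}\in[0,1]$, then for every $j$,
\[
\sum_{k=1}^n g_{k,j}-\Ex\sum_{k=1}^n g_{k,j_k}\le3\sqrt{nK\ln K}.
\]
\end{lemma}
\begin{proof}[Sketch Proof]
Bound the total weight from above and from below. Appendix~\ref{app:exp3} gives this standard argument in full.
\end{proof}

The next statement contains Theorem~4 of \cite{CSZ19}. The sharper dependence on $B_T$ and $T$ in its first bound is due to \cite{CSZ22}.

\begin{theorem}\label{thm:bob}
The regret of \bob\ is $\Ot(d^{2/3}B_T^{1/3}T^{2/3}+d^{2/3}T^{3/4})$. In particular,
\[
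\Reg_T(\bob)=\Ot\left(d^{2/3}(B_T+1)^{1/4}T^{3/4}\right).
\]
\end{theorem}
\begin{proof}
If $H>T$, the regret is at most $2T\le2d^{2/3}T^{1/2}$. So assume $H\le T$, which gives $nH\le2T$. Let $\pi_j$ be the policy that uses $w_j$ in every block. Apply \eqref{eq:main} to each block, with the length and the variation of that block, and use \eqref{eq:sizes} and $w_j\le H$. Summing over the blocks gives $\Reg_T(\pi_j)=\Ot(w_jB_T+dT/\sqrt{w_j})$.

Let $G_{k,j}$ be the sum of $\langle X_t,\theta_t\rangle$ over block $k$ under $\pi_j$, and let $\xi_k$ be the sum of the noises in that block. Conditionally on $\eta_1,\dots,\eta_T$, EXP3 faces the fixed table
\[
g_{k,j}=\frac12+\frac{G_{k,j}+\xi_k}{2Q}.
\]
We have $|G_{k,j}|\le H$, and Chernoff's bound gives $\Pr(|\xi_k|>Q-H)\le2H/T^2$. So the whole table lies in $[0,1]$, except with probability at most $2nH/T^2\le4/T$. In the exceptional case we bound the loss relative to $\pi_j$ by $2T$. Otherwise we apply Lemma~\ref{lem:exp3}, in which the terms $\xi_k$ cancel. Thus, for every $j$,
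\[
\Reg_T(\bob)\le\Reg_T(\pi_j)+6Q\sqrt{nK\ln K}+8=\Ot\left(w_jB_T+\frac{dT}{\sqrt{w_j}}+\sqrt{HT}\right).
\]
Let $y=\min\{H,(dT/B_T)^{2/3}\}\in[1,H]$. Since $H^{1/\Delta}\le e$, some $w_j$ lies in $[y/(2e),y]$. For this $j$ the bound is
\[
\Ot\left(d^{2/3}B_T^{1/3}T^{2/3}+dT/\sqrt H+\sqrt{HT}\right)=\Ot\left(d^{2/3}B_T^{1/3}T^{2/3}+d^{2/3}T^{3/4}\right).
\]
Finally, $B_T^{1/3}T^{2/3}\le B_T^{1/4}T^{3/4}$ because $B_T\le T$.
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Take the noise to be zero. The radius of the algorithm is $\beta=\Theta(\sqrt{\ln T})$. Put $h=\lfloor w/3\rfloor$, $\alpha=(2h)^{-1/2}$ and $\epsilon=(1+2\beta)\alpha$, so that $\epsilon\to0$ as $T\to\infty$. A \emph{period} consists of $w$ rounds in three phases:
\begin{center}
\begin{tabular}{c|c|c|c}
Rounds & $D_t$ & $\theta_t$ & Rewards\\ \hline
$h$ & $\{(1,\alpha)\}$ & $(-\epsilon,1)$ & $-2\beta\alpha$\\
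$h$ & $\{(1,-\alpha)\}$ & $(\epsilon,1)$ & $2\beta\alpha$\\
$w-2h$ & $\{(0,0),(0,1)\}$ & $(\epsilon,1)$ & $0$ and $1$
\end{tabular}
\end{center}
Run $P=\min\{\lfloor T/w\rfloor,\lfloor B_T/(4\epsilon)\rfloor\}$ periods. Afterwards keep $\theta_t$ constant and offer only the action $0$. The variation is at most $4\epsilon P\le B_T$, and the bounds on norms and rewards hold for large $T$.

We show by induction that the algorithm plays $0$ in every third-phase round $t$. The window $W_t$ contains the first two phases of the current period. All its other rounds are earlier third-phase rounds, in which $0$ was played. Hence
\[
V_{t-1}=\operatorname{diag}(1+2h,\,2),\qquad\hat\theta_{t,2}=\tfrac12\left(-4h\beta\alpha^2\right)=-\beta .
\]
The index of $(0,1)$ is $-\beta+\beta/\sqrt2<0$, while the index of $0$ is $0$. This completes the induction.

The regret is therefore at least $hP$. Since $B_T=\Theta(Tw^{-3/2})$, we have $B_T/\epsilon=\Theta(T/(w\beta))$, which tends to infinity. So $hP=\Omega(T/\beta)=\Omega(T/\sqrt{\ln T})$. \qed

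\section{Proof of Lemma \ref{lem:exp3}}\label{app:exp3}

The argument is that of \cite{ABFS02}. If $\gamma=1$, then $n\le K\ln K$ and the trivial bound $n$ suffices. Otherwise put
\[
c=\gamma/K,\qquad \hat g_{k,u}=g_{k,u}\mathbf 1\{j_k=u\}/p_{k,u},\qquad Z_k=\sum_u s_{k,u}.
\]
Then $s_{k+1,u}=s_{k,u}e^{c\hat g_{k,u}}$, $0\le c\hat g_{k,u}\le1$ and $\Ex\hat g_{k,u}=g_{k,u}$. We use $e^z\le1+z+z^2$ on $[0,1]$, then $\ln(1+z)\le z$, then $(1-\gamma)s_{k,u}/Z_k\le p_{k,u}$. This gives
\[
(1-\gamma)\ln\frac{Z_{k+1}}{Z_k}\le\sum_u p_{k,u}\left(c\hat g_{k,u}+c^2\hat g_{k,u}^2\right)\le c\,g_{k,j_k}+c^2\sum_u\hat g_{k,u}.
\]
Sum over $k$ and use $\ln(Z_{n+1}/Z_1)\ge c\sum_k\hat g_{k,j}-\ln K$. Taking expectations and dividing by $c$,
\[
(1-\gamma)\sum_k g_{k,j}-\frac{K\ln K}{\gamma}\le\Ex\sum_k g_{k,j_k}+\gamma n .
\]
The difference in the lemma is thus at most
\[
2\gamma n+\frac{K\ln K}{\gamma}=\left(\frac2{\sqrt{e-1}}+\sqrt{e-1}\right)\sqrt{nK\ln K}\le3\sqrt{nK\ln K},
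\]
as claimed. \qed

\end{document}
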